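# High-rate Reed-Muller codes of growing distance achieve capacity for random errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Reed-Muller code $RM(m,m-r-1)$ has length $n=2^m$ and $K=\binom m{\le r}$ parity checks. Abbe, Shpilka and Wigderson showed that for small $r$ it corrects roughly $\sqrt K$ random errors, and they left open whether it achieves capacity. We prove that it does whenever $r\to\infty$ and $K=o(n)$. Under these assumptions, maximum-likelihood decoding corrects $(1-o(1))K/\log_2(n/K)$ random errors with vanishing block error probability. We do not treat bounded $r$, and we give no efficient decoder.

## 1 Introduction

### 1.1 Overview

Abbe, Shpilka and Wigderson [ASW] considered Reed-Muller (RM) codes whose rate tends to $0$ or to $1$, under random erasures and under random errors. They obtained capacity results in three of these four settings. The exception was errors at high rate. There they proved that, for $r=o(\sqrt{m/\log m})$, the parity checks of degree at most $2r+1$ correct about $\binom m{\le r}$ errors. This is roughly the square root of what capacity permits.

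We close this gap for every sequence of RM codes whose rate tends to $1$ and whose minimum distance tends to infinity.

### 1.2 Notation and terminology

- $V=\mathbb F_2^m$, $n=2^m$ and $K=K(m,r)=\binom m{\le r}$.
- For $x\in V$, the vector $x^r\in\mathbb F_2^K$ lists the values at $x$ of all monomials of degree at most $r$. These vectors are the columns of a parity-check matrix of $RM(m,m-r-1)$. This code has rate $1-K/n$ and distance $2^{r+1}$.
- For $E\subseteq V$, $\langle E\rangle$ is the span of $\{x^r:x\in E\}$, and $\operatorname{rk}E$ is its dimension.
- Logarithms and entropies are natural. The binary entropy function is $h$, and $h_2=h/\log2$.
- $\operatorname{avg}$ is a uniform average, $\mathrm{KL}$ is relative entropy, and $X\lesssim X'$ means $X=O(X')$.

Following [ASW], codes of rate $1-K/n\to1$ *achieve capacity* for the binary symmetric channel (BSC) if, for every $\varepsilon>0$, they correct $pn$ random errors when $h_2(p)=(1-\varepsilon)K/n$.

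### 1.3 Our results

**Theorem 1.1.** *Let $r=r(m)\to\infty$ with $K=o(n)$, and fix $\varepsilon>0$. Let $p\le1/2$ satisfy $h_2(p)\le(1-\varepsilon)K/n$. Then $RM(m,m-r-1)$ corrects a uniformly random error pattern of weight $\lceil pn\rceil$ with probability $1-o(1)$. The same holds for the errors of $\mathrm{BSC}(p)$.*

The theorem covers $\omega(1)\le r\le m/2-\omega(\sqrt m)$. For $r=o(m)$ the number of errors is $(1-o(1))K/m$. Some lower bound on $r$ is needed, since the statement is false for $r=2$ [ASW].

### 1.4 Proof techniques

**Detecting one error.** We first ask whether adding an error at a given point $x$ can be noticed in the syndrome. An affine subspace of codimension $Cm/r$ has small rank, so erasing it costs few parity checks. An identity for random subspaces, together with an area argument, shows that $x$ is noticed with constant probability. A coupling then makes the failure probability exponentially small in $\log(n/K)$.

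**The regime $r=o(m)$.** Suppose two error patterns have the same syndrome and only the first contains $x$. After a random linear projection, the second pattern looks typical except for a few points. We hide those points in erased subspaces. Then $x$ goes unnoticed more often than the first step allows.

**The regime $r=\Omega(m)$.** Projections are now too expensive. Instead we repeatedly improve a bound on the entropy of the errors given the syndrome. The main tools are restriction to subspaces and an edge-isoperimetric inequality.

### 1.5 Related literature

At constant rate, capacity was proved for erasures by Kudekar et al. [K+]. For errors it was proved by Reeves and Pfister [RP] under bit error, and by Abbe and Sandon [AS1] under block error. Pfister [P] recently gave a short proof by applying Finner's inequality to the subspaces used in [AS2]. These arguments for errors lose an additive term of order at least $m^{-1/2}$ in the rate, so they do not apply when $K/n$ is smaller than that.

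Sberlo and Shpilka [SS] extended the low-rate results of [ASW]. The high-rate erasure result was extended in [BHSS] and [HKMU]. The reduction from errors to erasures in [ASW] was made algorithmic in [SSV].

We use several earlier ideas:

- Area arguments and the use of a derivative to control influences are central to [K+, RP].
- Lemma 3.1 is a variant of the leftover hash lemma [ILL], applied to a block source.
- The sequential coupling in Section 4.2 is in the style of Marton [M].
- Lemma 6.3 is related to the closure bounds of Wei [W] and of Nie and Wang [NW].
- For $r$ very close to $m/2$, our passage from bits to blocks is the argument of [P].

### 1.6 Organization

Sections 2 and 3 collect tools. Section 4 studies the detection of one error. Sections 5 and 6 prove Theorem 1.1 in the two regimes. Section 7 lists open problems.

## 2 Preliminaries

### 2.1 Basic properties of Reed-Muller codes

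The ratio $K(m-1,r-1)/K(m,r)$ is $1/m$ times the mean size of a uniform subset of $[m]$ of size at most $r$. For $r\le m/2$, this mean lies in $[r/2,r]$. It is also at least $r-\sqrt m$. Indeed, by log-concavity, $r$ minus the mean increases with $r$, and it is at most $\sqrt m$ at $r=\lfloor m/2\rfloor$. Pascal's rule gives, for $b,r\le m/2$,
$$(1-2br/m)K\le K(m-b,r)\le e^{-br/5m}K.\tag{1}$$

A *flat* is an affine subspace. A flat of codimension $b$ has rank $K(m-b,r)$. A *random flat of codimension $b$* is the solution set $W$ of $b$ independent uniform affine equations. Each event $x\in W$ has probability $2^{-b}$. These events are independent over affinely independent points, and in particular pairwise independent.

Flats are in *general position* if the linear forms defining them are jointly independent. Let $E$ be a union of such flats. In suitable coordinates, each flat is the vanishing set of its own block of variables. Hence the affine maps preserving $E$ act transitively on $V\setminus E$.

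Apply a random such map to a basis of columns. This gives a random basis of $\mathbb F_2^K/\langle E\rangle$ containing each $x\notin E$ with probability at least $(K-\operatorname{rk}E)/n$. The case $E=\emptyset$ shows that
$$|A|/n\le \operatorname{rk}A/K\qquad\text{for all }A\subseteq V.\tag{2}$$

### 2.2 Noise and likelihood ratios

*Noise of size $t$* is a sequence of $\mathrm{Poisson}(t)$ many independent uniform points of $V$. Let $Z$ be the set of points occurring an odd number of times. Its coordinates are independent $\mathrm{Bernoulli}(p)$, with $p=(1-e^{-2t/n})/2$. Put $\ell=\log\frac{1-p}p$.

Given an erased set $E$, let $Y=\sum_{x\in Z}x^r\bmod\langle E\rangle$, and let $\mu$ be its law. Define
$$G(y)=-\log\mu(y),\qquad \lambda_x(y)=G(y+x^r)-G(y),\qquad q_x(y)=\Pr[x\in Z\mid Y=y].$$
The default argument is $Y$. Note that $\lambda_x(y+x^r)=-\lambda_x(y)$, and that $\lambda_x=0$ for $x\in E$. Direct computation gives
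$$e^{-\lambda_x}=q_xe^\ell+(1-q_x)e^{-\ell},\tag{3}$$
$$\mathbb EF(Y+x^r)=\mathbb E[e^{-\lambda_x}F(Y)]\quad\text{for every }F,\tag{4}$$
$$\tfrac d{dt}H(Y)=\operatorname{avg}_x\mathbb E\lambda_x.\tag{5}$$
In particular $|\lambda_x|\le\ell$ and $\Pr[\lambda_x<-v]\le e^{-v}$.

Suppose $Y'$ is obtained from $Y$ by a linear map and the addition of independent noise. Let $\lambda'_x$ be the corresponding ratio for the image of $x^r$. Then $e^{-\lambda'_x}=\mathbb E[e^{-\lambda_x}\mid Y']$, so
$$\Pr[\lambda'_x>\lambda_x+v]\le e^{-v}.\tag{6}$$
This applies to enlarging $E$. It also applies to projecting the points by a linear map $\pi$, because $(\pi x)^r$ is a linear function of $x^r$.

Write $\partial_xF=F(Z\cup\{x\})-F(Z\setminus\{x\})$. We use the Efron–Stein inequality $\operatorname{Var}F\le p\sum_x\mathbb E(\partial_xF)^2$. We also use the standard bound
$$Q(\mathcal A)\le\frac{\mathrm{KL}(Q\|P)+1}{\log(1/P(\mathcal A))}.\tag{7}$$

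**Lemma 2.1.** *Let $W$ be a random flat of codimension $b$, and let primes refer to $E\cup W$. Fix $v\ge0$ and put*
$$\chi_x=\mathbf 1[|\lambda_x|\le v],\qquad \xi_x=(e^{-\lambda_x}-1)\chi_x,\qquad \Xi=\sum_x(1-2^b\mathbf 1_W(x))\,\xi_x.$$
*Then $\mathbb E\xi_x=0$ and $\mathbb E\xi_x^2\le e^v\mathbb E\chi_x$. For every $W$,*
$$\sum_x\mathbb E[\lambda'_x\chi_x]=\mathbb E[G'\Xi].$$
*Moreover, $\mathbb E_W\mathbb E\,\Xi^2\le2^b\sum_x\mathbb E\xi_x^2$.*

*Proof.* The function $\chi_x$ is invariant under adding $x^r$. So (4) gives $\mathbb E\xi_x=0$, $\mathbb E\xi_x^2=\mathbb E[(e^{\lambda_x}-1)\chi_x]$ and $\mathbb E[\lambda'_x\chi_x]=\mathbb E[G'\xi_x]$. The last quantity vanishes for $x\in W$, so multiplying it by $1-2^b\mathbf 1_W(x)$ changes nothing. The final bound follows from pairwise independence. ∎

### 2.3 Subcritical instances

Put $L=\log(n/t)$. A sequence of instances $(m,r,t,E)$ is *$\varepsilon$-subcritical* if:

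- $r\to\infty$, $K=o(n)$ and $t\le K$;
- $E$ is a union of flats in general position, with total codimension $o(m)$;
- $\varepsilon K\le tL\le(1-\varepsilon)(K-\operatorname{rk}E)\log2$.

For such a sequence,
$$L\to\infty,\quad \ell=L+o(1),\quad nh(p)\sim tL,\quad L=o(t),\quad m/r=o(L).$$
For the last relation, note that $L=\Omega(m)$ when $r\le m/10$. Implied constants may depend on $\varepsilon$, and all statements are for large $m$.

**Theorem 2.2.** *Let $(m,r,t,\emptyset)$ be subcritical. At some noise size $(1-o(1))t$, two patterns $Z,Z'$ drawn independently given $Y$ are equal with probability $1-o(1)$.*

*Proof of Theorem 1.1 from Theorem 2.2.* Call $Z$ bad if it contains at least half the support of a nonzero codeword. Minimum-distance decoding succeeds on every other pattern. A bad pattern has posterior probability at most $1/2$, so $\Pr[Z\text{ bad}]\le2\Pr[Z\ne Z']$.

Bad patterns are closed under taking supersets, so the probability of being bad increases with the weight. Given the $p$ of Theorem 1.1, choose a subcritical $t\ge(1+\varepsilon/3)pn$. The weight of $Z$ then exceeds $\lceil pn\rceil$ with probability $1-o(1)$, and both claims follow. ∎

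By passing to subsequences, it suffices to prove Theorem 2.2 when $r=o(m)$ and when $r=\Omega(m)$.

## 3 Random projections of a sample

Let $z=(z_1,\dots,z_s)$ be a random sequence in $V$. Let $k=\mathrm{KL}(z)$ be its relative entropy from the uniform law. Put $\rho_i(x)=n\Pr[z_i=x\mid z_{<i}]$ and $\varphi(u)=u\log u-u+1$. By the chain rule,
$$k=\sum_i\mathbb E\operatorname{avg}\varphi(\rho_i).$$

Let $\pi:V\to\bar V=\mathbb F_2^{m-D}$ be a uniform surjective linear map, independent of $z$. For $f:V\to\mathbb R$, let $\bar f:\bar V\to\mathbb R$ be its average over the fibres of $\pi$.

Put $R=8\cdot2^{D/2}$ and $\rho_i^-=\rho_i\mathbf 1[\rho_i\le R]$. Call $z_i$ *heavy* if $\rho_i(z_i)>R$. Let $\beta$ be the expected number of heavy points.

**Lemma 3.1.**

1. *$\beta\lesssim k/(D+1)$.*
2. *$\sum_i\mathbb E\operatorname{Var}_{\bar V}(\overline{\rho_i^-})\lesssim2^{-D/2}k$.*
3. *Let $u$ be obtained from $\pi z$ by replacing the heavy points with independent uniform points. Then $\mathbb E_\pi\mathrm{KL}(u)\lesssim2^{-D/2}k$.*
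4. *If $D$ exceeds an absolute constant, then $\mathbb E_\pi\mathrm{KL}(\pi z)\le k-\beta D/4$.*

*Proof.* We have $\varphi(\rho)\gtrsim(D+1)\rho$ for $\rho>R$. This gives part 1.

The kernel of $\pi$ contains all nonzero vectors with equal probability. So for some $\vartheta\in[0,2^{-D}]$,
$$\mathbb E_\pi\bar f(\pi x)=\operatorname{avg}f+\vartheta\,(f(x)-\operatorname{avg}f).$$
Hence $\mathbb E_\pi\operatorname{Var}\bar f=\vartheta\operatorname{Var}f$. Since $(\rho^--1)^2\lesssim R\varphi(\rho)$, part 2 follows.

Given the past, $u_i$ has density $\overline{\rho_i^-}$ plus a constant. Its $\chi^2$-divergence from uniform is therefore $\operatorname{Var}(\overline{\rho_i^-})$. The chain rule and convexity give part 3.

For part 4, Jensen's inequality gives, for any density $\rho$,
$$\mathbb E_\pi\operatorname{avg}\bar\rho\log\bar\rho\le\operatorname{avg}\big[\rho\log(1+\vartheta(\rho-1))-\vartheta(\rho-1)\big].$$
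Where $\rho\le R$, the bracket is at most $\vartheta(\rho-1)^2\le\varphi(\rho)$. Where $\rho>R$, it is at most $\rho\log(2^{1-D/2}\rho)\le\varphi(\rho)-\rho D/4$. Sum over $i$, again using the chain rule and convexity. ∎

## 4 Detecting a single error

In this section and the next, set
$$D=\lfloor\varepsilon^2m/20r\rfloor,\qquad b=\lceil Cm/r\rceil,\qquad\text{where }7e^{-C/5}\le\varepsilon^2/10.$$
Both are $o(L)$, and $b=O(D+1)$. By (1), deleting $D$ variables and erasing seven flats of codimension $b$ costs at most $\varepsilon^2K/4$ parity checks.

### 4.1 Detection with constant probability

**Lemma 4.1.** *For an $\varepsilon$-subcritical sequence and fixed $\kappa\in(0,1)$,*
$$\operatorname{avg}_x\Pr[\lambda_x>(1-\kappa)L]\ge\varepsilon^2/3.$$

*Proof.* The probability has the same value $\theta$ for all $x\notin E$. By (2), these points have density at least $\varepsilon$. So it suffices to prove $\theta\ge\varepsilon/3$, and we may assume $\theta\le1/2$.

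Put $v=(1-\kappa/2)L$. Consider a noise size $t'\in[it,(i+1)t]$ with $1\le i\le L^2$. This noise contains $i$ independent noises of size $t$. Applying (6) to each of them shows that, at size $t'$,
$$\Pr[|\lambda_x|>v]\le\theta^i+(i+1)e^{-\kappa L/2}.$$

Now erase a random flat $W$ of codimension $b$. Efron–Stein gives $\operatorname{Var}G'\lesssim t'L^2$. By Lemma 2.1 and Cauchy–Schwarz,
$$\mathbb E_W\operatorname{avg}_x\mathbb E[\lambda'_x\chi_x]\lesssim L\sqrt{2^be^vt'/n}\le e^{-\kappa L/5}.$$
Thus $\mathbb E_W\operatorname{avg}_x\mathbb E\lambda'_x\le(1+o(1))L\theta^i+e^{-\kappa L/6}$. At size $t$ we have $H(Y')\le nh(p)\sim tL$. Integrating (5) up to size $L^2t$ gives
$$\mathbb E_WH(Y')\le(1+o(1))\frac{tL}{1-\theta}.$$

At size $L^2t$, however, $Z$ is a uniform subset of a random set of $\omega(K)$ points. By (2), a uniform point escapes a subspace of codimension $d$ with probability at least $d/K$. So that random set has expected rank $(1-o(1))K$. Hence
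$$\mathbb E_WH(Y')\ge(1-\varepsilon/2)(K-\operatorname{rk}E)\log2.$$
Comparing the two bounds gives $\theta\ge\varepsilon/2-o(1)$. ∎

### 4.2 Detection with overwhelming probability

**Proposition 4.2.** *For $\varepsilon,\kappa\in(0,1)$ there is $c>0$ such that every $\varepsilon$-subcritical sequence satisfies*
$$\Pr[\lambda_x\le(1-\kappa)L]\le e^{-cL}\qquad(x\notin E).$$

*Proof.* Put $k=cL$, with $c$ small. Suppose the probability exceeds $e^{-k}$. By transitivity this holds for every $x\notin E$.

Let $\theta=\varepsilon/10$, $t'=(1+\theta)^2t$ and $\eta=\varepsilon^2/100$. Take $\pi$ as in Section 3, and a random flat $W\subseteq\bar V$ of codimension $b$. With probability $1-o(1)$, the instance $(m-D,r,t',\pi E\cup W)$ is $\varepsilon/2$-subcritical. Let $\lambda'$ denote its likelihood ratios. We show that, averaged over $\pi$ and $W$,
$$\Pr[\lambda'_{\pi x}>(1-2\kappa/3)L]\le3\eta\qquad\text{for every }x.\tag{8}$$
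This contradicts Lemma 4.1. For $x\in E$, (8) is trivial, so fix $x\notin E$.

*The coupling.* Let $z_1,\dots,z_N$ be the noise conditioned on $\lambda_x\le(1-\kappa)L$. We use the notation of Section 3 conditionally on $N$. The mean relative entropy is at most $k$.

Over a time interval of length $(1+\theta)t$, release the $z_i$ at the jumps of a Poisson clock of rate one. While $z_i$ is awaited, put
$$\rho^\circ=\min(\overline{\rho_i^-},\,1+\theta).$$
After $z_N$ is released, put $\rho^\circ=0$.

If $z_i$ is not heavy, *keep* $\pi z_i$ with probability $(\rho^\circ/\overline{\rho_i^-})(\pi z_i)$. All other released points are *exceptional*. Independently, let *extra* points arrive with intensity $1+\theta-\rho^\circ$, relative to the uniform law on $\bar V$.

The kept and extra points have constant total intensity $1+\theta$. So they form a Poisson process $O$, independent of $(N,\pi)$. This is noise of size $t'$. The same construction can be run by drawing $O$ first, and then using fresh randomness to label its points and insert the exceptional ones.

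By parts 1 and 2 of Lemma 3.1, the expected number of exceptional points is at most
$$\beta+\sum_i\mathbb E\operatorname{avg}(\overline{\rho_i^-}-1-\theta)_+\lesssim k/(D+1).$$
Choose $k_0=O(k/(D+1))$ so that their number exceeds $k_0$ with probability at most $\eta$. Then $bk_0=O(k)$.

*Hiding the exceptional points.* Call $z_i$ *moderate* if $\rho_i(z_i)\le e^{L/2}$. The expected number of other points is $O(k/L)=O(c)$.

Given $(\pi,O)$, moderate exceptional points hit any given point of $\bar V$ at rate at most $e^{L/2}2^D/n$. Take two runs that are independent given $(\pi,O)$, and the first $k_0$ such points of each. Their projections are affinely dependent with probability
$$O(4^{k_0}te^{L/2}2^D/n)\le e^{-L/3}.$$

Let $T$ consist of the projections of the exceptional points, provided that they number at most $k_0$, are all moderate, and are affinely independent. Otherwise let $T=\emptyset$. Reweight the experiment by
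$$\omega=\prod_{y\in T}2^b\mathbf 1_W(y),$$
and call the new law $Q$. Since $\mathbb E_W\omega=1$, only the conditional law of $W$ changes.

Under $Q$, the density of $(\pi,O,W)$ has second moment at most $1+2^{bk_0}e^{-L/3}=1+o(1)$. So the law of this triple is within total variation distance $o(1)$ of its original product law. Also, with $Q$-probability at least $1-\eta-O(c)-o(1)$, all exceptional points project into $W$.

*Comparing likelihood ratios.* Let $\mathcal B$ be the event that $\lambda'_{\pi x}$, evaluated on $\pi z$ together with the extra points, exceeds $\lambda_x(z)+\kappa L/3$. If $z$ and the extra points were independent noises of sizes $t$ and $t'-t$, then (6) would give $\Pr[\mathcal B]\le e^{-\kappa L/3}$.

Let $Q_0$ be our experiment with the same law of $N$, with uniform $z_i$, and without reweighting. Under $Q_0$, the extra points have intensity $\theta$ until $z_N$ is released. Each waiting time has mean one. Hence, for the law of $(\pi,z,W)$, the clock and the extra points,
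$$\mathrm{KL}(Q\|Q_0)\le k+\theta^{-1}\sum_i\mathbb E\operatorname{avg}(\rho^\circ-1)^2+bk_0=O(k).$$
Here we used $(\rho^\circ-1)^2\lesssim\varphi(\overline{\rho_i^-})$ and $\operatorname{avg}\varphi(\overline{\rho_i^-})\le\operatorname{avg}\varphi(\rho_i)$.

Let $N'$ be the number of points of $O$. Let $\mathcal G$ be the event that all $z_i$ are released, that $|N-t|\le C_1\sqrt{kt}$, and that the number of extra points is within $2C_1\sqrt{kt}$ of $t'-t$. When all $z_i$ are released, that number is $N'-N$ plus the number of exceptional points. Since $k=o(t)$, Poisson tail bounds give $Q(\mathcal G)=1-o(1)$ for a large constant $C_1$.

On $\mathcal G$, Stirling's formula shows that the $Q_0$-law of the two counts is at most $e^{O(k)}$ times that of independent Poisson counts. So $Q_0(\mathcal B\cap\mathcal G)\le e^{O(k)-\kappa L/3}$. By (7), $Q(\mathcal B)\le O(c/\kappa)+o(1)$.

When all points are released and the exceptional ones project into $W$, the syndrome used in $\mathcal B$ is the syndrome of $O$. Also, $\lambda_x(z)\le(1-\kappa)L$ holds surely under $Q$. For small $c$ this proves (8). ∎

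## 5 Reed-Muller codes for errors: the sublinear regime

*Proof of Theorem 2.2 for $r=o(m)$.* Here $t=n^{o(1)}$, $L\sim\log n$ and $D\to\infty$.

Suppose $\Pr[Z\ne Z']$ stays bounded away from zero. Draw two noise sequences $z,z'$ independently given their common syndrome. With probability bounded below, neither repeats a point, both have length $t+O(\sqrt t)$, and some point of $z$ is missing from $z'$.

By pigeonholing, reordering and translating, there are lengths $s,s'=t+O(\sqrt t)$ for which the following event has probability at least $n^{-1-o(1)}$: the lengths are $s$ and $s'$, $z_s=0$, and $0$ does not occur in $z'$. Condition on this event and put $w=(z_1,\dots,z_{s-1})$. Then:

- the syndromes of $w$ and $z'$ differ by $0^r$;
- $w$ has density at most $n^{o(1)}$ relative to the uniform law;
- $z'$ has density at most $n^{1+o(1)}$.

Replacing a Poisson length by $s-1$ or $s'$ increases probabilities by a factor of at most $n^{o(1)}$. We use this without further comment.

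*Step 1: $z'$ has few heavy points.* Fix a small $\kappa>0$. Apply Proposition 4.2 to $(m-D,r,t,\emptyset)$. For every $\pi$, with probability $1-o(1)$,
$$\lambda_0(\pi z')=-\lambda_0(\pi w)<-(1-\kappa-o(1))\log n.$$
For a uniform sequence, this event has probability at most $n^{-1+\kappa+o(1)}$. By (7),
$$\mathrm{KL}(\pi z')\ge(1-\kappa-o(1))\log n.$$
Since $\mathrm{KL}(z')\le(1+o(1))\log n$, part 4 of Lemma 3.1 gives $\beta\lesssim\kappa m/D$. So with probability at least $0.9$, there are at most $k_0=O(\kappa m/D)$ heavy points.

Let $u$ be $\pi z'$ with the heavy points replaced by uniform ones. Part 3 of Lemma 3.1 gives $\mathbb E_\pi\mathrm{KL}(u)=o(m)$.

*Step 2: these points can be erased without erasing $0$.* In a uniform sequence in $\bar V$, the probability that some $j\le k_0$ points span a space of dimension at most $j/2-2$ is at most
$$\sum_{j\le k_0}(2s')^j\,(2^j/|\bar V|)^{j/2+2}\le n^{-2+o(1)}.$$
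So this happens in $\pi z'$ with probability $o(1)$. Also, with probability $1-o(1)$, no point of $\pi z'$ is zero.

Consequently any $j$ of the projected heavy points span a space of dimension at least $j/6$. By the Rado–Horn theorem, vectors with this property can be partitioned into six linearly independent sets. With probability $1-o(1)$, the replacement points form a seventh. Call these sets $T_1,\dots,T_7$.

Let $W_1,\dots,W_7$ be independent random flats of codimension $b$ in $\bar V$, and let $E$ be their union. Call $E$ *proper* if the flats are in general position and $0\notin E$.

Each $T_i\cup\{0\}$ is affinely independent. Conditioning on the values of the equations at these points leaves them uniform on a complement of the span of $\bigcup T_i$, which has dimension $m-o(m)$. Therefore
$$\Pr_E\Big[E\text{ proper},\ \textstyle\bigcup_iT_i\subseteq E\Big]\ge2^{-2bk_0-1}=e^{-O(\kappa m)}.\tag{9}$$

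*Step 3: the contradiction.* For a sequence $y$ in $\bar V$, let $f(y)$ be the probability over $E$ that $E$ is proper and $\lambda_0(y)\le0$ when $E$ is erased.

Proposition 4.2 gives $\mathbb Ef\le e^{-cm}$ for uniform $y$, where $c>0$ does not depend on $\kappa$. So $f>e^{-cm/2}$ has probability at most $e^{-cm/2}$. By (7), with probability $1-o(1)$ both $f(\pi w)$ and $f(u)$ are at most $e^{-cm/2}$.

For any $E$ as in (9), the syndromes of $\pi w$ and $u$ differ by $0^r$ modulo $\langle E\rangle$. Thus $\lambda_0(u)=-\lambda_0(\pi w)$, and one of these is nonpositive. It follows that $f(\pi w)+f(u)\ge e^{-O(\kappa m)}$ with probability at least $0.9-o(1)$. For small $\kappa$ this is a contradiction. ∎

## 6 Reed-Muller codes for errors: the linear regime

Now $r\ge\gamma m$ for a constant $\gamma>0$, on which implied constants may depend. Let $t_0$ be the given subcritical size. Put
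$$L=\log(n/t_0),\qquad g=1-2r/m,\qquad b=\lceil\sqrt{\log L}\,\rceil,\qquad\delta=\log^{-7}L.$$
All noise sizes below are $(1-o(1))t_0$.

For $J\le\log^7L$, let $E_J$ be a union of $J$ flats of codimension $b$ in general position. All such sets are affinely equivalent. By (1) they have rank $o(K)$, so Proposition 4.2 applies to them.

Adding a random flat to $E_J$ produces a copy of $E_{J+1}$, except with probability at most $2^{(J+1)b}/n$. The quantities that we average over this flat are $O(t_0L^2)$. The exception therefore contributes $o(1)$, and we ignore it.

With $E$ erased, we restrict $Z$ and all sums to $V\setminus E$. A *codeword* is a subset of $V\setminus E$ whose columns sum into $\langle E\rangle$. Define
$$\Gamma=-\log\Pr[Z\mid Y]=\ell|Z|-G+\text{const},\qquad\sigma=\mathbb E\Gamma,$$
$$\Phi=\sum_x\mathbb E\,q_x(1-q_x),\qquad\mathcal D=p\sum_{x\ne z}\mathbb E(\partial_zq_x)^2.$$
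Write $\sigma_J$ when $E=E_J$.

### 6.1 Reducing the conditional entropy

**Lemma 6.1.** *Both $\sigma$ and $\Phi$ increase with $t$. Moreover,*
$$\Phi\lesssim t\tfrac{d\sigma}{dt},\qquad\operatorname{Var}\Gamma\lesssim Lt\tfrac{d\sigma}{dt},\qquad\mathcal D\lesssim t\tfrac{d\Phi}{dt}.$$

*Proof.* We have $\lambda_x=(1-2Z_x)\partial_xG$, and $\partial_xG$ is independent of $Z_x$. So (5) gives $d\sigma/dt=(1-2p)n^{-1}\sum_x\mathbb E\,\partial_x\Gamma$.

By (3), $\partial_x\Gamma=-\log(q+(1-q)e^{-2\ell})$, where $q$ is $q_x$ evaluated at $Z\cup\{x\}$. Thus $(1-q)/2\le\partial_x\Gamma\le2\ell$. Since $\Phi=\sum_x\mathbb E[Z_x(1-q_x)]$, the first bound follows. Efron–Stein gives the second.

Now give each point $z$ its own Poisson intensity. For $z\ne x$, the derivative of $\mathbb E\,q_x(1-q_x)$ in that intensity is
$$\mathbb E(q_x(Y+z^r)-q_x(Y))^2=\mathbb E(\partial_zq_x)^2.$$
For $z=x$ the derivative is nonnegative, because the mean square error is concave in the prior of $Z_x$ and symmetric about $1/2$. Summing gives the third bound. ∎

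**Proposition 6.2.** *There is $c=c(\gamma)>0$ such that the following holds. Suppose $\sigma_J,\sigma_{J+1},\sigma_{J+2}\le at_0$ at size $t_1$, where $2^{r/2}/t_0\le a\le L$. Suppose also that we are in one of two cases:*

- **(I)** *$a\ge\exp(-\log^7L)$. Put $M=L^c$.*
- **(II)** *$a<\exp(-\log^7L)$, $g\ge\log^{-2}m$ and $Jb\le\log^6L$. Put $M=a^{-cg^2}$.*

*Then $\sigma_J\le at_0/\sqrt M$ at size $t_1-\delta t_0$.*

*Proof of Theorem 2.2 for $r\ge\gamma m$.* The hypothesis holds with $a=L$ for every $J$, since $\sigma_J\le nh(p)$; if necessary we first reduce $t_0$ by a factor $1-o(1)$. Each application of Proposition 6.2 lowers the largest available $J$ by two and the noise size by $\delta t_0$.

Case (I) ends after $O(\log^6L)$ applications. Suppose first that $g\ge\log^{-2}m$. Hoeffding's bound gives $L\ge g^2m/2$, so $\log L\sim\log m$. Each application of case (II) multiplies $\log(1/a)$ by $1+cg^2/2$. After $O(\log^5L)$ further applications we reach $at_0<2^{r/2}$. Thus only $J=O(\log^5L)$ is needed in case (II), and the total loss in noise size is $o(t_0)$.

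We now have $\sigma_0\le2^{r/2}$. By Lemma 6.1, $\Phi\lesssim2^{r/2}/\delta$ at a slightly smaller size. The expected distance between $Z$ and $Z'$ is $2\Phi$, and any nonzero distance is at least $2^{r+1}$. Hence $Z=Z'$ with probability $1-o(1)$.

Suppose instead that $g<\log^{-2}m$. Here we follow [P]. Let $j=\lceil2\log_2m\rceil$. By Section 2.1, $K(m-j,r-j)=(1-o(1))2^{-j}K$. So the noise on a flat $U$ of codimension $j$ is subcritical for the checks of degree $r-j$. Multiplying these checks by $\mathbf 1_U$ shows that their values can be computed from $Y$.

Case (I) and Lemma 6.1, applied on $U$, give an estimate of each $Z_x$, $x\in U$, with error probability $o(p)$. Condition on either value of $Z_x$. The indicator $X_U$ that this estimate fails has mean at most $1/10$, and it depends only on $Z\cap U$.

Each $z\ne x$ lies in at most a $2^{-j}$ fraction of the flats $U\ni x$. Finner's inequality [F] states that $\mathbb E\prod f_U^{w_U}\le\prod(\mathbb Ef_U)^{w_U}$ for nonnegative functions of independent variables, provided the functions using any one variable have total weight at most $1$. It gives
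$$\mathbb E\exp(2^j\operatorname{avg}_UX_U)\le e^{0.18\cdot2^j}.$$
So the majority vote over $U\ni x$ fails with probability at most $e^{-0.3m^2}$. A union bound over $x$ recovers $Z$ with probability $1-o(1)$. ∎

The rest of this section proves Proposition 6.2. Put $B=at_0/\delta^2$.

By Lemma 6.1, $\Phi\lesssim at_0/\delta$ at size $t_1-\delta t_0/2$. Averaging again, we find $t\in[t_1-\delta t_0,\,t_1-\delta t_0/2]$ at which all three erased sets satisfy
$$\sigma,\ \Phi,\ \mathcal D,\ \operatorname{Var}(\Gamma)/L\ \lesssim B.$$
We work at this size. It suffices to prove $\sigma_J\lesssim BM^{-2/3}$.

Let $j$ be a multiple of $b$ with $M^6\le2^j\le M^7$. Put $d=0$ in case (I), and $d=\lfloor g\log(1/a)/8\rfloor$ in case (II). For small $c$ we have
$$M\le\min(e^{L/20},2^{r/20}),\qquad j\le\gamma m/2,\qquad M^2(16/\gamma)^j\le Le^{gd/2}.\tag{10}$$
In case (II) we also have $m^{10}\le M\le e^{gd/20}$ and $2^{d+Jb}\le a^{-1/7}$.

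Finally, (3) shows that $q_x\gtrsim e^{w-\ell}$ whenever $\lambda_x<-w\le-1$. Hence
$$\sum_x\Pr[Z_x=0,\ \lambda_x<-w]\lesssim e^{\ell-w}B.\tag{11}$$

### 6.2 An isoperimetric inequality

**Lemma 6.3.** *Let $i\in\{0,j\}$. Consider syndromes of degree $r-i$ in $m-i$ variables, with $J'\le J+1$ flats of codimension $b$ in general position erased. Take a multigraph on a set $F$ of syndromes, whose edges $\{y,y+x^{r-i}\}$ are labelled by unerased points $x$. Suppose that $d=0$, or that all degrees are at most $2^{m-i-d-J'b}/4$. Then the number of edges is $O(\Delta_i|F|\log|F|)$, where*
$$\Delta_i=\frac{(2/\gamma)^i}{pL\,e^{gd/2}}.$$

*Proof.* Keep the $J'b$ variables that define the flats. Project the other variables by a uniform surjection with kernel of dimension $d$. Two given labels collide with probability at most $2^{d+J'b+i-m}$.

We track the ratio of checks to points, which starts at $K/n\gtrsim pL$. By Section 2.1, deleting each of the $d\le gm/2$ variables multiplies it by at least $2/(2-g)\ge e^{g/2}$. Each of the $i$ restrictions multiplies it by at least $\gamma/2$. The erased flats have negligible rank. So the random basis of Section 2.1, in the projected space, contains each unerased point with probability $\Omega(1/\Delta_i)$.

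Retain an edge if its projected label lies in this basis and differs from the projected labels of all other edges at both ends. Some choice retains an $\Omega(1/\Delta_i)$ fraction of the $e$ edges. The retained graph has a subgraph of minimum degree $d_0\gtrsim e/(\Delta_i|F|)$.

Project one component of this subgraph. Its image is a subgraph of a hypercube with minimum degree at least $d_0$, so it has at least $2^{d_0}$ vertices. Thus $2^{d_0}\le|F|$. ∎

### 6.3 Errors with small posterior probability

**Lemma 6.4.** *In case (II), erase $E=E_{J+1}$ and put $S(y)=\{x\notin E:|\lambda_x(y)|\le\log M\}$. Then $p\,\mathbb E|S|\lesssim B/M$.*

*Proof.* We first show that $S$ is almost never large. Put $s=a^{1/4}t_0$. Obtain $Z$ from noise $Z_1$ of size $t_1$ by deleting each point with probability $\delta'\gtrsim\delta$. Let $\ell_1$ and $\Gamma_1$ refer to $t_1$. Summing over codewords $\mathsf c$, we have
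$$e^{\Gamma_1}=\sum_{\mathsf c}e^{\ell_1(2|\mathsf c\cap Z_1|-|\mathsf c|)}.$$

Given $Z_1$, consider the event that $Z$ contains at least half of a codeword of weight at least $s$. By Markov's inequality, its probability is at most
$$e^{\Gamma_1}(1-\delta'+\delta'e^{-2\ell_1})^{s/2}\le e^{\Gamma_1-\delta's/4}.$$

Now $\mathbb E\Gamma_1\le at_0=o(\delta s)$. The Doob martingale of $\Gamma_1$ has increments $O(L)$ and total conditional variance $O(t_0L^2)$. By Freedman's inequality, $\Gamma_1>\delta's/8$ has probability at most $\exp(-\Omega(\delta^2s^2/t_0L^2))\le n^{-10}$.

One of $Z,Z'$ always contains at least half of the codeword $Z+Z'$. So $\Pr[|Z+Z'|\ge s]\lesssim n^{-10}$. It follows that $\sum_xq_x(1-q_x)\le s$, except with probability $n^{-8}$.

On $S$, (3) gives $p/M\lesssim q_x\le Me^{-\ell}$. Thus, with the same exception, $|S|\lesssim Ma^{1/4}n$. This is below the degree bound of Lemma 6.3 for $i=0$. Call such syndromes *light*.

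Let $U$ be the intersection of $j/b$ independent random flats of codimension $b$. Define side information $\Theta$ with two parts. The first is $Y\bmod\langle E\cup U\rangle$. The second consists of bits $\hat Z_z\sim\mathrm{Bernoulli}(\sin^2(\pi q_z/2))$ for $z\in U\setminus E$, independent given $Y$. Here $\pi$ is the usual constant.

Every point outside $U$ avoids one of the $j/b$ flats. So, on average over $U$, the first part leaves entropy at most $(j/b)\sigma_{J+2}$ in $Z\setminus U$. Also $\Pr[\hat Z_z\ne Z_z]\lesssim\mathbb E\,q_z(1-q_z)$. Therefore
$$\mathbb E_UH(Y\mid\Theta)\lesssim mB.$$

Join light syndromes $y$ and $y+x^r$ whenever $x\in S(y)\cap U$. For any distribution $\nu$, the level set $\{\nu\ge u\}$ has at most $1/u$ elements. Apply Lemma 6.3 to these sets and integrate over $u$. This gives
$$\sum_{\text{edges }yy'}\min(\nu(y),\nu(y'))\lesssim\Delta_0(H(\nu)+1).$$

Take $\nu$ to be the law of $Y$ given $\Theta$, and average over $\Theta$. An edge $\{y,y+x^r\}$ then contributes at least $\mu(y)(1-\tau)/M$. Here $\tau$ is the total variation distance between the laws of $\hat Z$ at its two ends.

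The Hellinger affinity of these two laws is $\prod_z\cos(\pi\,\partial_xq_z/2)$. Hence $\tau^2\le\frac{\pi^2}4\sum_{z\in U}(\partial_xq_z)^2$. The term $z=x$ is $o(1)$, so
$$1-\tau\ge\tfrac13-2\sum_{z\in U\setminus\{x\}}(\partial_xq_z)^2.$$

Sum over the edges and average over $U$. Edges with an end that is not light contribute a negligible amount. We obtain
$$2^{-j}\mathbb E|S|\lesssim4^{-j}\mathcal D/p+M\Delta_0mB.$$
Thus $p\,\mathbb E|S|\lesssim2^{-j}B+M2^jme^{-gd/2}B\lesssim B/M$. ∎

**Lemma 6.5.** *With $E_J$ erased, $\sum_x\mathbb E[h(q_x);\,q_x<1/M]\lesssim BM^{-2/3}$.*

*Proof.* Define $v$ by $e^v=2e^\ell/M$. If $q_x<1/M$, then $\lambda_x\ge-v$.

First consider the event $\lambda_x>v$. Flipping $Z_x$ and using (11) gives $\sum_x\mathbb E[q_x;\lambda_x>v]\lesssim e^{-v}B$. By concavity of $h$ and (10), this event contributes
$$O\big(e^{-v}B(L+|\log a|)\big)=O(B/M).$$

The event $|\lambda_x|\le v$ is independent of $Z_x$. So it contributes $O(\ell\mathcal H)$, where $\mathcal H=p\sum_x\mathbb E\chi_x$. It remains to bound $\ell\mathcal H$.

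Apply Lemma 2.1, writing $G'=\ell|Z\setminus W|-\Gamma'+\text{const}$. By pairwise independence, only diagonal terms survive in the average over $W$ of $\mathbb E[|Z\setminus W|\,\Xi]$. By (3), $\mathbb E[Z_x\xi_x]=\mathbb E\xi_x^2/(2\sinh\ell)$. Treat $\Gamma'$ by Cauchy–Schwarz. This yields
$$p\,\mathbb E_W\sum_x\mathbb E[\lambda'_x\chi_x]\lesssim\ell\mathcal H/M+\sqrt{2^b\ell B\mathcal H/M}.$$

Put $w=\ell/2$ in case (I) and $w=\log M$ in case (II). Let
$$\mathcal I=p\,\mathbb E_W\sum_{x\notin W}\Pr[\partial_xG'\le w].$$
Since $\mathbb E[\lambda'_x\chi_x]=(1-2p)\mathbb E[\chi_x\partial_xG']$, the left side above is at least $w\mathcal H/2-2\ell\mathcal I$. As $\ell/M=o(w)$, solving for $\mathcal H$ gives
$$\ell\mathcal H\lesssim(\ell/w)^2\,2^bB/M+(\ell^2/w)\,\mathcal I.$$

In case (I), Proposition 4.2 gives $\mathcal I\le t_0e^{-\Omega(L)}$, and $2^b=M^{o(1)}$. In case (II), Lemma 6.4 and (11) give $\mathcal I\lesssim B/M$, and $M\ge m^{10}$. In both cases $\ell\mathcal H\lesssim BM^{-2/3}$. ∎

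### 6.4 The remaining errors

*Proof of Proposition 6.2.* Erase $E=E_J$. Given $Y$, put
$$\mathcal L=\{x:q_x\ge1/M\},\qquad A=\{x\in\mathcal L:q_x\le1-1/M^2\}.$$
Let $C(S)$ be the space of codewords supported in $S$. Choose an information set $I$ of $C(A)$. Choose also an information set $I_1$ of the projection of $C(\mathcal L)$ to $\mathcal L\setminus A$. Then $Z$ is determined by $Y$ and by its coordinates outside $\mathcal L$, on $I_1$, and on $I$.

Lemma 6.5 bounds the entropy of the coordinates outside $\mathcal L$.

For $I_1$, we have $|I_1|\le\dim C(Z)+|\mathcal L\setminus Z|$. Removing a codeword contained in $Z$ does not decrease its probability, so $2^{\dim C(Z)}\le e^\Gamma$. Also $\mathbb E|\mathcal L\setminus Z|\le M\Phi$. Hence these coordinates have entropy $O(MB\,h(M^{-2}))=O(BM^{-2/3})$.

On $A$ we have $q_x(1-q_x)\ge1/(2M^2)$. So the event $\mathcal G=\{|A|\le4M^2\Phi\}$, which depends only on $Y$, has probability at least $1/2$. Using $\sqrt{LB}\le B/M$, we get
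$$\sigma/2\le\mathbb E[\Gamma;\mathcal G]+\sqrt{\operatorname{Var}\Gamma}\le\mathbb E[|I|;\mathcal G]+O(BM^{-2/3}).\tag{12}$$

Let $U$ be a random flat of codimension $j$. Each point of $I$ has $q_x\ge1/M$, so
$$\mathbb E[|I|;\mathcal G]\le M2^j\,\mathbb E[|I\cap Z\cap U|;\mathcal G].\tag{13}$$
With probability at most $2^{Jb+j}/n$, $U$ is not in general position with $E$. By (10), this contributes $O(B/M)$ to (13). We now exclude that event.

*The set $A\cap U$ is nearly determined from outside $U$.* For $x\in U\setminus E$, let $\tilde q_x=\mathbb E[q_x\mid Z\setminus U,\,Z_x]$. Define
$$\tilde A=\{x\in U\setminus E:\tilde q_x(1-\tilde q_x)\ge1/(4M^2)\},\qquad X=(A\cap U)\setminus\tilde A.$$
Efron–Stein and pairwise independence give $\mathbb E\sum_{x\in U}(q_x-\tilde q_x)^2\le4^{-j}\mathcal D$. Therefore
$$\mathbb E|X|\lesssim M^44^{-j}B,\qquad\mathbb E|\tilde A|\lesssim M^2B.$$

For $i=0,1$, let $A_i$ be the set of points $x$ that belong to $\tilde A$ when $Z_x=i$. Both sets are determined by $Z\setminus U$. The number $N=|A_0|+|A_1\cap Z|$ has mean $O(M^2B)$.

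*Counting dependencies.* Take spans among the columns of degree $r-j$ on $U$, modulo those of $E\cap U$. Multiplying checks by $\mathbf 1_U$ shows that every codeword restricts to a dependency among these columns.

For $x\in I\cap U$, some word of $C(A)$ meets $I$ only in $x$. So $x$ lies in the span of $(A\cap U)\setminus I$. Let $\mathrm{def}$ be $|A_1\cap Z|$ minus the rank of $A_1\cap Z$ modulo $A_0$. Every point of $(I\cap Z\cap U)\setminus X$ is spanned by $A_0$, $X$ and $(A_1\cap Z)\setminus I$. Hence
$$|I\cap Z\cap U|\le\mathrm{def}+2|X|.$$

Put $N_1=4^jB$. Any $N_1$ columns span only $O(\Delta_jN_1)$ columns. To see this, apply Lemma 6.3 with $F$ equal to their span. In case (II), first discard labels until a large constant times $\Delta_jN_1$ remain. This number is below the degree bound, because it is at most $a^{1/2}n$ for small $c$.

Condition on $Z\setminus U$ and expose $Z$ on $A_1$ one point at a time. A point adds to $\mathrm{def}$ exactly when it is an error and lies in the span of $A_0$ and the earlier errors. These spans are nested, so
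$$\mathbb E[\mathrm{def};\,N\le N_1]\lesssim p\Delta_jN_1.$$

Finally, $\Pr[N>N_1]\lesssim M^24^{-j}$, and $|I|\lesssim M^2B$ on $\mathcal G$. Substituting into (13) and using (10),
$$\mathbb E[|I|;\mathcal G]\lesssim\frac BM+M^52^{-j}B+\frac{M(16/\gamma)^j}{Le^{gd/2}}B\lesssim\frac BM.$$
With (12), this gives $\sigma_J\lesssim BM^{-2/3}$. ∎

## 7 Future directions and open problems

Our proof needs flats of small rank whose codimension is $o(m)$, and this forces $r\to\infty$. It does not give the exact threshold for a fixed $r\ge3$.

The result is information-theoretic. The algorithm of [SSV] corrects far fewer errors than Theorem 1.1 allows. It would be interesting to know how close an efficient decoder can come to capacity at high rate.
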